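\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eqdef}{\stackrel{\rm def}{=}}
\newcommand{\normA}[1]{\| #1 \|_A}
\newcommand{\normAi}[1]{\| #1 \|_{A^{-1}}}
\newcommand{\normAiA}[1]{\| #1 \|_{A^{-1},A}}

\title{A short proof of the accuracy bound for variable precision conjugate gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Gratton, Simon, Titley-Peloquin and
Toint on the errors that the conjugate gradient method can tolerate in its
matrix-vector products. The residual gap is measured against a test vector,
which makes the estimate needed at each iteration linear in the error. A single
Cauchy--Schwarz estimate then suffices, and no bound on the step length is
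required. The hypotheses and constants of the theorem are unchanged.
\end{abstract}

\section{Introduction}

This note concerns the problem
\begin{equation}\label{prob}
\min_{x\in\mathbb{R}^n} q(x) \eqdef \tfrac12 x^TAx-b^Tx
\end{equation}
for a symmetric positive definite matrix $A$ and a nonzero vector $b$, and its
solution by the conjugate gradient method (CG) \cite{HS}. Each iteration needs
one product with $A$, and work can be saved by forming this product only
approximately, for instance in a lower precision. The residual updated by the
method then drifts away from the true one. Their difference, the
\emph{residual gap}, must stay small if the updated residual is to be trusted.

The standard analysis writes the gap as a sum of local errors and bounds the
norm of each term. It was carried out in the Euclidean norm by Greenbaum
\cite{Gr} for rounding errors, and by Simoncini and Szyld \cite{SS} and van den
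Eshof and Sleijpen \cite{ES} for inexact products (see \cite{BCM,GSW} for recent
work on mixed precision CG). Gratton, Simon, Titley-Peloquin and Toint
\cite[Theorem~2.3]{GSTT} treated the $A^{-1}$-norm, which governs the value
of~$q$. They obtained explicit tolerances on the products under which a small
updated residual certifies a prescribed fraction of the optimal decrease.

The only proof of their theorem known to us is the original one, which also
appears in the preprint \cite[Section~2.2]{GST}. It is elementary, and most of
its work comes from the fact that each error acts twice: directly on the
residual, and indirectly through the step length. The two effects are estimated
separately, the estimates are multiplied, and the product is simplified by
means of the formula for the tolerance.

We handle both effects at once. Against a fixed test vector, a local error is a
ratio of two affine functions of the perturbation, so a bound on it amounts to
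one linear inequality. Clearing the denominator of a ratio is a classical device
of fractional programming \cite{Di}, and checking a linear inequality over a
ball by a dual norm is standard in robust optimization \cite{BN}; see \cite{Go}
for the two combined. We claim novelty only for their use in the present proof.

{\bf Contributions.}
Section~\ref{analysis-s} contains a complete proof of
\cite[Theorem~2.3]{GSTT}, which relies on no result from the literature.
Section~\ref{value-s} is a complement, not needed for that proof. It shortens
the derivation of the accompanying estimate of $q(x_k)$ and settles a
discrepancy between the constants given for it in \cite{GST} and \cite{GSTT}.

{\bf Notations.}
We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and
\[
\normA{v}=\|A^{1/2}v\|_2,\qquad
\normAi{y}=\|A^{-1/2}y\|_2,\qquad
\normAiA{E}=\|A^{-1/2}EA^{-1/2}\|_2 .
\]
The solution of (\ref{prob}) is $x_*=A^{-1}b$, and $r(x)=Ax-b$ is the true
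residual at $x$.

\section{Analysis of inexact CG by duality}\label{analysis-s}

Algorithm~\ref{alg} is the method studied in \cite{GSTT}. The matrix $E_j$,
which need not be symmetric, models the error in the $j$-th product. All other
operations are exact.

\begin{algorithm}[htb]
\caption{CG with inexact products}\label{alg}
\begin{algorithmic}
\State $x_0=0$, \ $r_0=-b$, \ $p_0=b$, \ $\beta_0=\|r_0\|_2^2$
\For{$j=0,1,\ldots$}
  \State $c_j=(A+E_j)p_j$, \quad $\alpha_j=\beta_j/p_j^Tc_j$
  \State $x_{j+1}=x_j+\alpha_jp_j$, \quad $r_{j+1}=r_j+\alpha_jc_j$
  \State stop if $\normAi{r_{j+1}}$ is sufficiently small
  \State $\beta_{j+1}=\|r_{j+1}\|_2^2$, \quad
         $p_{j+1}=-r_{j+1}+(\beta_{j+1}/\beta_j)p_j$
\EndFor
\end{algorithmic}
\end{algorithm}

Iteration $j$ can only be performed if $p_j\neq0$. In that case $\beta_j>0$,
because $r_j=0$ would give $p_j=0$.

We use the Cauchy--Schwarz inequality in the two forms
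\begin{equation}\label{cs}
u^TEw\le\normA{u}\,\normAiA{E}\,\normA{w}
\qquad\mbox{and}\qquad
\normAi{y}=\sup_{\normA{v}<1}v^Ty .
\end{equation}
Completing the square gives $q(x)=\frac12\normAi{r(x)}^2-\frac12\normAi{b}^2$,
and so
\begin{equation}\label{energy}
q(x)-q(x_*)=\tfrac12\normAi{r(x)}^2
\qquad\mbox{and}\qquad
|q(x_*)|=\tfrac12\normAi{b}^2 .
\end{equation}

\begin{theorem}[Gratton, Simon, Titley-Peloquin and Toint]\label{main}
Let $\epsilon>0$, and let $\phi_1,\ldots,\phi_k$ be positive numbers with
$\sum_{j=1}^k1/\phi_j\le1$. If the errors in Algorithm~\ref{alg} satisfy
\begin{equation}\label{tol}
\normAiA{E_j}\le\omega_j\eqdef
\frac{\sqrt\epsilon\,\normAi{b}\normA{p_j}}
     {2\phi_{j+1}\|r_j\|_2^2+\sqrt\epsilon\,\normAi{b}\normA{p_j}}
\qquad (j=0,\ldots,k-1),
\end{equation}
then
\begin{equation}\label{gap}
\normAi{r(x_k)-r_k}\le\delta\eqdef\frac{\sqrt\epsilon}{2}\normAi{b}.
\end{equation}
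If $\normAi{r_k}\le\delta$ as well, then
\begin{equation}\label{decr}
|q(x_k)-q(x_*)|\le\epsilon\,|q(x_*)|.
\end{equation}
\end{theorem}

\begin{proof}
Put $\eta_j=\delta/\phi_{j+1}$, so that
$\omega_j=\eta_j\normA{p_j}/(\beta_j+\eta_j\normA{p_j})$. For every $v$ with
$\normA{v}<1$, (\ref{cs}), (\ref{tol}) and the triangle inequality give
\begin{equation}\label{key}
(\beta_jv-\eta_jp_j)^TE_jp_j
\;<\;(\beta_j+\eta_j\normA{p_j})\,\omega_j\normA{p_j}
\;=\;\eta_j\,p_j^TAp_j ,
\end{equation}
that is, $\beta_j\,v^TE_jp_j<\eta_j\,p_j^Tc_j$. The case $v=0$ shows that
$p_j^Tc_j>0$, and dividing by this number yields $\alpha_j\,v^TE_jp_j<\eta_j$.
Since $r_k=-b+\sum_{j<k}\alpha_jc_j$ and $r(x_k)=-b+\sum_{j<k}\alpha_jAp_j$,
\[
v^T\big(r_k-r(x_k)\big)=\sum_{j<k}\alpha_j\,v^TE_jp_j
\le\sum_{j<k}\eta_j\le\delta .
\]
Taking the supremum over $v$ proves (\ref{gap}). If also
$\normAi{r_k}\le\delta$, then $\normAi{r(x_k)}\le2\delta$, and (\ref{energy})
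gives $0\le q(x_k)-q(x_*)\le2\delta^2=\epsilon|q(x_*)|$.
\end{proof}

\noindent
We add four remarks on this argument.
\begin{enumerate}
\item The simplification lies in (\ref{key}). The proof in \cite{GSTT} notes
  that $\omega_j\in(0,1)$, bounds $\normAi{E_jp_j}$, bounds $p_j^Tc_j$ from
  below to get $\alpha_j\le\beta_j/((1-\omega_j)\normA{p_j}^2)$, combines these
  estimates, and finally evaluates $\omega_j/(1-\omega_j)$. Inequality
  (\ref{key}) replaces this whole chain, and is the only place where the size
  of $E_j$ is used. The expression of the gap as a sum (known from \cite{ES})
  and the passage from (\ref{gap}) to (\ref{decr}) are common to both proofs.
  They are Lemmas~2.2 and~2.1 of \cite{GSTT}, and each is derived above in one
  sentence.

\item The proof explains the form of the tolerance. The denominator
  $\beta_j+\eta_j\normA{p_j}$ of $\omega_j$ is the supremum of
  $\normA{\beta_jv-\eta_jp_j}$ over the test vectors. Thus (\ref{tol}) can be
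  read off from the desired inequality $\alpha_jv^TE_jp_j<\eta_j$ and need not
  be known in advance.

\item Nothing is lost in (\ref{key}). For $\omega\in(0,1)$, the matrix
  $E_j=-\omega A$ has $\normAiA{E_j}=\omega$, and
  \[
  \normAi{\alpha_jE_jp_j}=\frac{\omega\beta_j}{(1-\omega)\normA{p_j}} .
  \]
  This equals $\eta_j$ for $\omega=\omega_j$ and exceeds it for
  $\omega>\omega_j$. In particular, equality can occur in (\ref{gap}) when
  $k=1$ and $\phi_1=1$.

\item Under (\ref{tol}), the algorithm cannot break down while $r_j\ne0$.
  Indeed, $p_j^Tr_j=-\beta_j$ holds for $j=0$. If it holds for some $j$, then
  $p_j^Tr_{j+1}=0$, and hence $p_{j+1}^Tr_{j+1}=-\beta_{j+1}$. So $r_j\neq0$
  implies $p_j\neq0$, and then $p_j^Tc_j>0$ by (\ref{key}). As in \cite{GSTT},
  it is not asserted that the test $\normAi{r_k}\le\delta$ is eventually met.
\end{enumerate}

\section{Estimating the value of the quadratic}\label{value-s}

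\subsection{A direct bound}

The practical algorithm of \cite{GSTT} replaces $q(x_k)$ by
$q_k\eqdef-\frac12b^Tx_k$, which requires no product with $A$. The following
bound on the resulting error is \cite[Theorem~2.9]{GST} for CG. It is proved
there by first solving a backward error minimization problem, a step which can
be omitted.

\begin{corollary}\label{value}
Under the assumptions of Theorem~\ref{main}, including $\normAi{r_k}\le\delta$,
\begin{equation}\label{valbound}
|q(x_k)-q_k|\le\sqrt\epsilon\,(1+\sqrt\epsilon)\,|q(x_*)| .
\end{equation}
\end{corollary}

\begin{proof}
Because $x_k=A^{-1}(b+r(x_k))$, we have
\[
q(x_k)-q_k=\tfrac12x_k^Tr(x_k)
=\tfrac12b^TA^{-1}r(x_k)+\tfrac12\normAi{r(x_k)}^2 .
\]
Theorem~\ref{main} gives $\normAi{r(x_k)}\le\sqrt\epsilon\,\normAi{b}$, so the
right-hand side is at most $\frac12(\sqrt\epsilon+\epsilon)\normAi{b}^2$ in
absolute value. Now use (\ref{energy}).
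\end{proof}

\subsection{A two-dimensional example}

In \cite[Theorem~3.2]{GSTT}, the bound (\ref{valbound}) is stated with an extra
factor $\frac12$, which enters in the last inequality of the proof. The following
example shows that this factor must be removed. Theorem~\ref{main} is not
affected.

Let $k=2$, $\epsilon=1/4050$, $(\phi_1,\phi_2)=(11/10,\,11)$, $t=1/100$ and
\[
A=\begin{pmatrix}1&-1\\-1&2\end{pmatrix},\qquad
b=\begin{pmatrix}1\\0\end{pmatrix},\qquad
E_0=t\begin{pmatrix}0&1\\1&-2\end{pmatrix},\qquad
E_1=0 .
\]
Then $|q(x_*)|=1$, $\delta=1/90$, $\eta_0=1/99$ and $\omega_0=t$. The matrix
$E_0$ is symmetric and $A^{-1}E_0$ has eigenvalues $\pm t$. Hence
$\normAiA{E_0}=t$, and (\ref{tol}) holds. With $\tau=1-t$, the algorithm
produces $\alpha_0=1$, $r_1=(0,-\tau)^T$, $p_1=\tau(\tau,1)^T$,
$\alpha_1=1/(1+t^2)$ and
\[
x_2=\begin{pmatrix}1\\0\end{pmatrix}
    +\frac{\tau}{1+t^2}\begin{pmatrix}\tau\\1\end{pmatrix},\qquad
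r_2=\frac{t\tau}{1+t^2}\begin{pmatrix}-1\\\tau\end{pmatrix},\qquad
r(x_2)=r_2-\begin{pmatrix}0\\t\end{pmatrix}.
\]
Since $\normAi{r_2}=t\tau/\sqrt{1+t^2}<\delta$, all the assumptions of
Corollary~\ref{value} are satisfied. However,
\[
|q(x_2)-q_2|=\tfrac12|x_2^Tr(x_2)|=\frac{t\tau}{1+t^2}=\frac{99}{10001}>0.009,
\]
whereas $\frac12\sqrt\epsilon\,(1+\sqrt\epsilon)\,|q(x_*)|<0.008$.

\section{Conclusions}

The accuracy theorem of \cite{GSTT} for inexact CG follows, with its original
tolerances and constants, from the linear inequality (\ref{key}) and a sum over
the iterations. The step lengths need not be estimated, and the tolerances
appear as the largest for which each iteration is certain to stay within its
share of the allowed gap. The argument assumes exact inner products and no
reorthogonalization. We have not examined whether it remains as short when
these assumptions are dropped.

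\begin{thebibliography}{99}

\bibitem{BCM}
T.~Bake, E.~Carson, and Y.~Ma.
Forward and backward error bounds for a mixed precision preconditioned
conjugate gradient algorithm.
arXiv:2510.11379, 2025.

\bibitem{BN}
A.~Ben-Tal and A.~Nemirovski.
Robust solutions of uncertain linear programs.
{\em Oper. Res. Lett.}, 25:1--13, 1999.

\bibitem{Di}
W.~Dinkelbach.
On nonlinear fractional programming.
{\em Management Sci.}, 13:492--498, 1967.

\bibitem{ES}
J.~van den Eshof and G.~L.~G. Sleijpen.
Inexact Krylov subspace methods for linear systems.
{\em SIAM J. Matrix Anal. Appl.}, 26:125--153, 2004.

\bibitem{Go}
B.~L. Gorissen.
Robust fractional programming.
arXiv:1508.04805, 2015.

\bibitem{GSTT}
S.~Gratton, E.~Simon, D.~Titley-Peloquin, and Ph.~L. Toint.
Minimizing convex quadratics with variable precision conjugate gradients.
{\em Numer. Linear Algebra Appl.}, 28:e2337, 2021.
Statements and numbering are quoted from the four-author version of
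arXiv:1807.07476.

\bibitem{GST}
S.~Gratton, E.~Simon, and Ph.~L. Toint.
Minimizing convex quadratics with variable precision Krylov methods.
Earlier version of arXiv:1807.07476, dated 27 June 2019.

\bibitem{Gr}
A.~Greenbaum.
Estimating the attainable accuracy of recursively computed residual methods.
{\em SIAM J. Matrix Anal. Appl.}, 18:535--551, 1997.

\bibitem{GSW}
Y.~Guo, E.~de Sturler, and T.~Warburton.
An adaptive mixed precision and dynamically scaled preconditioned conjugate
gradient algorithm.
arXiv:2505.04155, 2025.

\bibitem{HS}
M.~R. Hestenes and E.~Stiefel.
Methods of conjugate gradients for solving linear systems.
{\em J. Res. Nat. Bur. Standards}, 49:409--436, 1952.

\bibitem{SS}
V.~Simoncini and D.~B. Szyld.
Theory of inexact Krylov subspace methods and applications to scientific
computing.
{\em SIAM J. Sci. Comput.}, 25:454--477, 2003.

\end{thebibliography}

\end{document}
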